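# A short proof of the equivalent kernel theorem for L-smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L$ be a fixed linear differential operator on $[0,1]$ with continuous coefficients and nonvanishing leading coefficient. We give a short proof of the theorem of Abramovich (1993): if the knots become uniformly distributed, the weight function of the L-smoothing spline approaches the Green function of $L^*L+I$ with natural boundary conditions. The proof substitutes one exact identity into itself. It shows that the convergence is uniform, with error at most a constant times the $L_1$ distance between the empirical and uniform distribution functions.

**Keywords:** Nonparametric regression; L-spline; equivalent kernel; Green function; quadrature error.

## 1. Introduction

Suppose that we observe

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at knots $0\le t_1\le\dots\le t_n\le 1$, which may depend on $n$. The errors are independent, with mean zero and variance $\sigma^2$. Let $L=\sum_{j=0}^m a_jD^j$, $m\ge1$, where the $a_j$ are real and continuous on $[0,1]$ and $a_m$ has no zeros. Its domain is the space $H^m$ of functions with $f^{(m-1)}$ absolutely continuous and $f^{(m)}\in L_2$. The L-smoothing spline $\hat g$ minimizes

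$$\frac1n\sum_{i=1}^n\bigl(y_i-f(t_i)\bigr)^2+\int_0^1(Lf)^2,\qquad f\in H^m. \tag{1}$$

A minimizer exists by the usual argument (Kimeldorf and Wahba, 1971). By variation of constants, $f(t_i)$ is a linear function of the $m$ initial values of $f$ plus a term $\int v_i\,Lf$ with $v_i\in L_2$. Hence $Lf$ can be restricted to the span of the $v_i$, and (1) becomes a finite-dimensional least squares problem. When the minimizer is unique, it has the form

$$\hat g(t)=\frac1n\sum_{i=1}^nW(t,t_i)\,y_i , \tag{2}$$

and $W$ is called the equivalent kernel.

Let $F_n$ be the empirical distribution function of the knots, and put

$$\delta_n=\int_0^1|F_n(s)-s|\,ds .$$

Theorem 1 of Abramovich (1993) states that if $\delta_n\to0$, then $W$ is asymptotically the Green function $G$ of $S=L^*L+I$ with natural boundary conditions. No mode of convergence is specified there. Under the same condition on the knots, and for fixed $L$, we prove that

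$$\max_i\,\sup_{0\le t\le1}|W(t,t_i)-G(t,t_i)|=O(\delta_n).$$

Abramovich characterizes $W$ and $G$ as minimizers, the latter by applying a variational theorem for positive definite operators formally to a delta function. He then replaces $\int f^2$ by $n^{-1}\sum f^2(t_i)$, without estimating the effect on the minimizer. The difficulty lies in this step, because the quadrature rule is applied to an unknown function that changes with $n$.

For polynomial splines there are rigorous treatments, including Cox (1983), Silverman (1984) and Messer (1991). The closest to ours are those of Nychka (1995) and Eggermont and LaRiccia (2006a,b). Nychka expands $W$ in a series, which he controls by exponential bounds on $G$ and its derivatives. Eggermont and LaRiccia bound the spline in a Sobolev norm and use embedding and multiplication inequalities. These papers also obtain finer results for a vanishing smoothing parameter, which we do not reprove. The asymptotic shape of $G$ for general $L$ is studied by Abramovich and Grinshtein (1999).

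Our starting point is an integral equation of the kind used by Cox and Nychka. We iterate it just once, a device borrowed from the analysis of quadrature methods for integral equations (Brakhage, 1960; Anselone, 1971). After that, the quadrature rule has to be accurate only for products of two Green functions, and these do not depend on $n$. The proof therefore needs no smoothness estimate for the spline, Sobolev inequality, series expansion, operator theory or delta function.

Section 2 proves the theorem. Section 3 deduces Abramovich's formula for the mean squared error, with remainder terms, and ends with a remark on a vanishing smoothing parameter.

## 2. The equivalent kernel

We need two classical facts, one about $G$ and one about quadrature. Their proofs are included for completeness.

For a function $u$, set $p_m=a_mLu$ and $p_j=a_jLu-p_{j+1}'$ for $j=m-1,\dots,0$. Then $p_0=L^*Lu$; when the coefficients are merely continuous, this is the meaning of $L^*Lu$. The natural boundary conditions are $p_1=\dots=p_m=0$ at $0$ and at $1$. For smooth coefficients they say that $Lu$ and its first $m-1$ derivatives vanish there. For $f\in H^m$, the product rule gives the telescoping identity

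$$\Bigl(\sum_{j=1}^m p_jf^{(j-1)}\Bigr)'=Lu\,Lf+uf-(Su)f. \tag{3}$$

The Green function $G_t=G(t,\cdot)$ is the function $u$ that solves $Su=0$ on each side of $t$, satisfies the natural boundary conditions, and has

$$z=(u,\dots,u^{(m-1)},p_1,\dots,p_m)$$

continuous at $t$, except that $p_1$ drops by $1$.

**Lemma 1.** *The function $G$ exists, is unique, and is Lipschitz on $[0,1]^2$. Moreover $G_t\in H^m$ and*

$$f(t)=\int_0^1LG_t\,Lf+\int_0^1G_t\,f\qquad\text{for all } f\in H^m,\ t\in[0,1]. \tag{4}$$

**Proof.** Since $Lu=p_m/a_m$, the equation $Su=0$, that is $p_0=-u$, is a linear first-order system for $z$ with continuous coefficients. Let $\Phi$ be a fundamental matrix, and let $e$ be the unit vector in the $p_1$ coordinate. The solutions with the required jump are

$$z(s)=\Phi(s)c\quad\text{to the left of }t,\qquad z(s)=\Phi(s)\bigl(c-\Phi(t)^{-1}e\bigr)\quad\text{to the right}.$$

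Impose the boundary conditions at $0$ on the first expression and those at $1$ on the second; this also covers $t=0$ and $t=1$. We obtain $2m$ linear equations $Mc=b(t)$, with $M$ constant and $b\in C^1$.

If $Mc=0$, then $\Phi c$ is a solution without a jump that satisfies the boundary conditions. Integrating (3) with $f=u$ gives $\int(Lu)^2+\int u^2=0$, so $u=0$ and $c=0$. Thus $M$ is invertible. As the first coordinate of $e$ is zero, $G(t,s)$ is the first coordinate of

$$\Phi(s)M^{-1}b(t)-\Phi(\max\{s,t\})\,\Phi(t)^{-1}e ,$$

which is Lipschitz in $(t,s)$.

The first $m$ coordinates of $z$ are continuous and piecewise $C^1$, so $G_t\in H^m$. Finally, integrate (3) with $u=G_t$ over $[0,t]$ and $[t,1]$. The only boundary term that survives is $f(t)$, from the jump of $p_1$. This gives (4). □

Taking $f=G_s$ in (4) shows that $G$ is symmetric. Also, (3) and (4) give $u(t)=\int G_t\,Su$ for $u$ satisfying the natural boundary conditions, so $G$ is indeed the kernel of $S^{-1}$. Fix a constant $K$ that bounds both $|G|$ and the Lipschitz constant of $G$ in each variable.

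Denote the quadrature error of the knots by

$$R[f]=\int_0^1f-\frac1n\sum_{i=1}^nf(t_i),$$

with a subscript to indicate the variable when necessary. Clearly $|R[f]|\le2\sup|f|$.

**Lemma 2.** *If $f$ is absolutely continuous, then $R[f]=\int_0^1(F_n(s)-s)f'(s)\,ds$. In particular, the function $Q(t,r)=R_s[G(t,s)G(s,r)]$ satisfies*

$$|Q(t,r)|\le2K^2\delta_n . \tag{5}$$

**Proof.** Average $f(x)=f(1)-\int_x^1f'$ over $x\in[0,1]$ and over the knots, and subtract. For (5), note that $s\mapsto G(t,s)G(s,r)$ has Lipschitz constant at most $2K^2$. □

We now compare $\hat g$ with the kernel estimator

$$\tilde g(t)=\frac1n\sum_{i=1}^nG(t,t_i)\,y_i .$$

The first variation of (1) vanishes at a minimizer, so

$$\frac1n\sum_{i=1}^ny_if(t_i)=\int_0^1L\hat g\,Lf+\frac1n\sum_{i=1}^n\hat g(t_i)f(t_i)\qquad\text{for all } f\in H^m. \tag{6}$$

Put $f=\hat g$ in (4) and $f=G_t$ in (6), and subtract. The terms containing $L$ cancel, leaving

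$$\hat g(t)=\tilde g(t)+R_s[G(t,s)\hat g(s)]. \tag{7}$$

Substitute (7) for $\hat g(s)$ in its own right-hand side. Since $R$ is integration against a finite signed measure and all the functions are continuous, we may change the order of integration to get

$$\hat g(t)-\tilde g(t)=\frac1n\sum_{i=1}^nQ(t,t_i)\,y_i+R_r[Q(t,r)\hat g(r)].$$

Let $d=\sup|\hat g-\tilde g|$, which is finite, and let $Y=n^{-1}\sum|y_i|$. Then $\sup|\hat g|\le KY+d$, so (5) gives

$$d\le2K^2\delta_n\,(Y+2KY+2d).$$

If $8K^2\delta_n\le1$, the coefficient of $d$ on the right is at most $1/2$. Hence

$$\sup_t|\hat g(t)-\tilde g(t)|\le C\delta_n\cdot\frac1n\sum_{i=1}^n|y_i|,\qquad C=4K^2(1+2K). \tag{8}$$

This holds for every solution of (6). In particular, zero data admit only the zero solution. Since (6) is linear in $(\hat g,y)$, the spline is unique and has the form (2). For the data $y_i=n$ and $y_j=0$, $j\ne i$, we have $\hat g=W(\cdot,t_i)$, $\tilde g=G(\cdot,t_i)$ and $Y=1$. This completes the proof of the theorem.

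**Theorem 1.** *Let $L$ have continuous coefficients and a nonvanishing leading coefficient on $[0,1]$, and let $G$ be the Green function of $L^*L+I$ with natural boundary conditions. For any knots with $8K^2\delta_n\le1$, the L-smoothing spline is unique, satisfies (8) for all data, and has*

$$\max_i\,\sup_{0\le t\le1}|W(t,t_i)-G(t,t_i)|\le C\delta_n .$$

*The constants $K$ and $C$ depend only on $L$. In particular, if $L$ is fixed and $\delta_n\to0$, the spline is asymptotically the kernel estimator with kernel $G$, uniformly on $[0,1]$.* □

## 3. Asymptotic mean squared error

Let $L$ be fixed, $\delta_n\to0$ and $g\in H^m$. All remainders below are uniform in $t$.

Consider first the bias. The function $E\hat g$ is the spline for the data $g(t_i)$, so (8) gives

$$E\hat g(t)=\int_0^1G_t\,g-R[G_t\,g]+O(\delta_n).$$

If $g$ is Lipschitz, as it always is for $m\ge2$, Lemma 2 gives $R[G_tg]=O(\delta_n)$. Otherwise Lemma 2 and the Cauchy–Schwarz inequality give $O(\delta_n^{1/2})$, because $\int(F_n(s)-s)^2ds\le\delta_n$. Write $\eta_n=\delta_n$ in the first case and $\eta_n=\delta_n^{1/2}$ in the second. By (4),

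$$g(t)-E\hat g(t)=\int_0^1LG_t\,Lg+O(\eta_n).$$

For the variance, Theorem 1 allows us to replace $W^2$ by $G^2+O(\delta_n)$, and Lemma 2 gives $R[G_t^2]=O(\delta_n)$. Thus

$$\operatorname{Var}\hat g(t)=\frac{\sigma^2}{n^2}\sum_{i=1}^nW^2(t,t_i)=\frac{\sigma^2}{n}\left[\int_0^1G_t^2+O(\delta_n)\right].$$

Together these give Abramovich's formula with remainders:

$$\operatorname{MSE}(t)=\left[\int_0^1LG_t\,Lg+O(\eta_n)\right]^2+\frac{\sigma^2}{n}\left[\int_0^1G_t^2+O(\delta_n)\right].$$

**Remark.** As in Abramovich's formulation, the smoothing parameter has been absorbed into $L$. Identity (7) also applies when this parameter tends to zero. Replace $L$ by $h^mL$, $0<h\le1$, in the definitions of $W$ and $G$, and let $\Delta_n=\sup_s|F_n(s)-s|$. Then there is a constant $C_1$, depending only on $L$, such that whenever $\theta=C_1\Delta_n/h<1$, the spline is unique and

$$|W(t,t_i)-G(t,t_i)|\le\frac{\theta}{1-\theta}\sqrt{G(t,t)\,G(t_i,t_i)}. \tag{9}$$

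For equally spaced knots, $\theta\to0$ as soon as $nh\to\infty$.

To prove (9) we use a quadrature bound of the type given by Eggermont and LaRiccia (2006b, Lemma 4). Let $\|\cdot\|$ be the $L_2$ norm and put $N(f)^2=h^{2m}\|Lf\|^2+\|f\|^2$. By (4), $N(G_t)^2=G(t,t)$. The interpolation inequality (Adams and Fournier, 2003, Theorem 5.2) states that

$$\|f^{(j)}\|\le c_m\bigl(\rho^{m-j}\|f^{(m)}\|+\rho^{-j}\|f\|\bigr),\qquad f\in H^m,\quad 0\le j\le m,\quad 0<\rho\le1 .$$

With a small fixed $\rho$, it absorbs the lower-order terms of $L$ and gives $\|f^{(m)}\|\le C_2(\|Lf\|+\|f\|)$. With $j=1$ and $\rho=h$, it then gives $h\|f'\|\le\frac12C_1N(f)$ for a suitable $C_1$. By Lemma 2, for $u,v\in H^m$,

$$|R[uv]|\le\Delta_n\bigl(\|u'\|\,\|v\|+\|u\|\,\|v'\|\bigr)\le\theta N(u)N(v). \tag{10}$$

A solution $w$ of (6) with zero data has $N(w)^2=R[w^2]\le\theta N(w)^2$, so $w=0$. This proves uniqueness. For $w=W(\cdot,t_i)$, equations (6), (4) and (10) give

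$$N(w)^2=w(t_i)+R[w^2]\le N(G_{t_i})N(w)+\theta N(w)^2,$$

so $N(w)\le N(G_{t_i})/(1-\theta)$. Applying (10) to the last term of (7) now yields (9).

## References

Abramovich, F.P. (1993), The asymptotic mean squared error of L-smoothing splines, *Statist. Probab. Lett.* **18**, 179–182.

Abramovich, F. and V. Grinshtein (1999), Derivation of equivalent kernel for general spline smoothing: a systematic approach, *Bernoulli* **5**, 359–379.

Adams, R.A. and J.J.F. Fournier (2003), *Sobolev Spaces*, 2nd ed. (Academic Press, Amsterdam).

Anselone, P.M. (1971), *Collectively Compact Operator Approximation Theory and Applications to Integral Equations* (Prentice-Hall, Englewood Cliffs, NJ).

Brakhage, H. (1960), Über die numerische Behandlung von Integralgleichungen nach der Quadraturformelmethode, *Numer. Math.* **2**, 183–196.

Cox, D.D. (1983), Asymptotics for M-type smoothing splines, *Ann. Statist.* **11**, 530–551.

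Eggermont, P.P.B. and V.N. LaRiccia (2006a), Equivalent kernels for smoothing splines, *J. Integral Equations Appl.* **18**, 197–225.

Eggermont, P.P.B. and V.N. LaRiccia (2006b), Uniform error bounds for smoothing splines, in: *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. **51**, 220–237.

Kimeldorf, G.S. and G. Wahba (1971), Some results on Tchebycheffian spline functions, *J. Math. Anal. Appl.* **33**, 82–95.

Messer, K. (1991), A comparison of a spline estimate to its equivalent kernel estimate, *Ann. Statist.* **19**, 817–829.

Nychka, D. (1995), Splines as local smoothers, *Ann. Statist.* **23**, 1175–1197.

Silverman, B.W. (1984), Spline smoothing: the equivalent variable kernel method, *Ann. Statist.* **12**, 898–916.
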